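# Minimax exponents for recovering Besov smooth functions from noisy modulo samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function on $[0,1]^d$, $d\ge2$, is sampled on a grid of $n=m^d$ pixels. Gaussian noise of fixed variance is added, and only the values modulo 1 are kept. Earlier results for Lipschitz and Hölder functions show that this folding leaves the rate of estimation unchanged. We show that it can change the rate when smoothness is spatially inhomogeneous. Up to logarithmic factors, we determine the minimax $L^q$ rate over Besov and Sobolev balls with $1\le p<\infty$, smoothness $s>\max\{1/p,d/p-d/q\}$ and radius $1\le M\le m^\mu$, where $\mu<\min\{1,s-1/p\}$. The samples are pixel averages; point values are also allowed if $sp>d$. The rate contains a new term, caused by splines with integer samples. For example, for a fixed ball of $H^s$ with integer $s$ and $L^2$ loss, folding preserves the exponent if and only if $d\le(1+\sqrt5)s$. The rate is attained in polynomial time by a procedure based on iterated $L^1$ phase unwrapping. An example shows that adaptation to the unknown class can cost a power of $n$.

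## I. Introduction

Modulo samples are produced by radar interferometers, MRI scanners and self-reset converters [3], [5]. A basic question is how much information the folding destroys. Fanuel and Tyagi proved that the classical rate of estimation survives for Lipschitz functions in any dimension [2] and for Hölder functions on an interval [1].

For such functions, adjacent samples on a fine grid differ by less than $1/2$. This is Itoh's condition [4]. The main difficulty in unwrapping images is that the condition fails on a small unknown set, where the phase is steep [8]. Sobolev and Besov classes allow this behavior. We find the price of folding on these classes, and an efficient estimator which pays only that price, up to logarithms.

## II. Problem setup

Let $d\ge2$, let $m$ be a power of two, and put $n=m^d$ and $G=\{0,\dots,m-1\}^d$. For an unknown $f:[0,1]^d\to\mathbb R$ we observe
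$$y_i=(\theta_i+\eta_i)\bmod 1,\qquad i\in G, \tag{II.1}$$
where the $\eta_i\sim\mathcal N(0,\sigma^2)$ are independent and $\sigma>0$ is fixed. The sample $\theta_i$ is the average of $f$ over the pixel $(i+[0,1]^d)/m$. When $sp>d$ below, $f$ is continuous, and our bounds also hold for $\theta_i=f(i/m)$.

**Definition 1.** Let $s>0$, $1\le p<\infty$, $K=\lfloor s\rfloor+1$ and $\Delta_vf=f(\cdot+v)-f$. The class $\mathcal B^s_p(M)$ consists of the $f$ with $\|f\|_p\le M$ and $\|\Delta_v^Kf\|_p\le M|v|^s$ for all $v\in\mathbb R^d$. The last norm is taken over the set where the difference is defined.

This is a ball of the Besov space $B^s_{p,\infty}$. As integer shifts are invisible, the loss is
$$\operatorname{dist}_q(\hat f,f)=\min_{j\in\mathbb Z}\|\hat f+j-f\|_q,\qquad 1\le q\le\infty .$$
We assume that, for a fixed $\mu$,
$$s>\max\Big\{\frac1p,\ \frac dp-\frac dq\Big\},\qquad 1\le M\le m^\mu,\qquad \mu<\min\Big\{1,\ s-\frac1p\Big\}. \tag{A}$$
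The condition $s>d/p-d/q$ is the usual one for compact embedding in $L^q$. Remark 2 explains the other restrictions.

We keep the three stages of [1], [2], but each needs a different method.

1. (**Stage 1:** Denoising.) In [1], $\exp(\iota2\pi y_i)$ is smoothed linearly with one bandwidth. We average products of these numbers, with a bandwidth that varies in space.
2. (**Stage 2:** Unwrapping.) In [1], [2], wrapped differences are summed along paths, so one wrong difference affects all later values. We solve a sequence of $L^1$ unwrapping problems.
3. (**Stage 3:** Obtaining $\hat f$.) We apply a quasi-interpolant, preceded in one range of parameters by a clipping step.

**Our goal.** We aim to identify the minimax rate under (A). It is governed by
$$E=M^pm^{d-sp},$$
which bounds, up to a constant, the number of pixels where a $K$th difference of $\theta$ exceeds $1/2$ in absolute value. Define
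$$k=\lfloor s-1/p\rfloor+1,\qquad a=\begin{cases}k,& s\ge k,\\ \frac{sp-k}{p-1},& s<k,\end{cases}\qquad \nu=\frac{p(2s+d)}d .$$
Thus $k-1+1/p\le s<k+1/p$. If $s<k$, then $p>1$, $a\in[k-1,k)$ and $(s-a)p=k-a$. Put
$$\gamma=\max\Big\{\frac{k-1+d/q}{d-1},\ \frac{a+d/q}{d-(s-a)p}\Big\},\qquad 
\Phi(E)=\begin{cases}E^\gamma,&E\ge1,\\ E^{(1-2/q)/(\nu-2)},&E<1.\end{cases} \tag{II.2}$$
Theorems 3 and 4 show that, up to logarithmic factors, the minimax rate is
$$\boxed{\ \delta_n=M^{\frac d{2s+d}}\,n^{-\frac s{2s+d}}+n^{-1/q}\,\Phi(E).\ } \tag{II.3}$$

The first term equals $(E/n)^{1/\nu}$. It and the branch $E<1$ are the classical dense and sparse rates [13], [14]. The branch $E\ge1$ is new. Without folding, $\gamma$ would be replaced by $1/p$, and (A) implies $\gamma>1/p$. Note also that $E<1$ forces $sp>d$ and $\nu-2>p$. Hence, under (A),
$$E^{1/p}\le\Phi(E),\qquad E\le m^{d-1-c}\ \text{ for some }c>0. \tag{II.4}$$

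**Related work.** Denoising of modulo samples was analyzed in [3]. For bandlimited signals, modulo samples above the Nyquist rate determine the signal [9], and an energy bound makes this stable [10]. Reducing higher order differences modulo 1 is the idea behind unlimited sampling [5]. Minimum $L^1$ unwrapping goes back to [6], [7]; see [8] for a recent solver. We know of no earlier minimax analysis of it.

Garban and Sepúlveda [11] found a phase transition for recovering a Gaussian free field from its phase. In the continuum, an integer valued function in $W^{s,p}$ with $sp\ge1$ is constant [12]. Our results quantify how this uniqueness fails on a grid.

**Notations.** We write $\iota^2=-1$ and $\lfloor t\rceil=\lfloor t+1/2\rfloor$. The wrap around metric is $d_w(t,t')=\min_{j\in\mathbb Z}|t-t'-j|$. The operator $\nabla_j$ is the forward difference along the unit vector $\mathbf e_j$. For $w$ on $G$, the difference $\nabla^\alpha w$ is defined on a box $G_\alpha\subset G$.

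Constants depend only on $d,s,p,q,\mu,\sigma$, and $n$ is assumed larger than such a constant. We write $X\lesssim Y$ for $X\le CY$, and $X\lessapprox Y$ for $X\le C(\log n)^CY$. Sums over $r$ or $R$ run over powers of two, starting from 1 unless stated otherwise. The dyadic cubes of side $r$ form the family $\mathcal D_r$.

Proofs are written in pixel units, with $F=f(\cdot/m)$ on $[0,m]^d$. Norms there and on $G$ are not normalized, so the target error is $n^{1/q}\delta_n$.

## III. Denoising modulo samples via multiplicative averages

Let $c_j=(-1)^{j-1}\binom Kj$. We start from the identity
$$\sum_{j=1}^Kc_j\theta_{i+jv}=\theta_i-(-1)^K\Delta_v^K\theta_i, \tag{III.1}$$
which is also used for self-correction of polynomials [15]. Its coefficients are integers, so it makes sense modulo 1.

For $i\in G$ and dyadic $1\le r\le m/(2K)$, let $V_r(i)$ be the set of $v\in\mathbb Z^d$ such that, for every $l$, we have $1\le|v_l|\le r$, with $v_l>0$ exactly when $i_l<m/2$. Then $|V_r(i)|=r^d$, and $i+jv\in G$ for $0\le j\le K$. Put
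$$z_r(i)=r^{-d}\sum_{v\in V_r(i)}\exp\Big(\iota2\pi\sum_{j=1}^Kc_jy_{i+jv}\Big),\qquad g_r(i)=\frac{\arg z_r(i)}{2\pi},$$
with $\arg0=0$.

We select $r$ by Lepski's rule [14]. Let $\lambda_r=C_0(r^{-d}\log n)^{1/2}$, with $C_0$ a large constant. Let $\hat r(i)$ be the largest $r$ such that $d_w(g_r(i),g_{r'}(i))\le4\lambda_{r'}$ for all $r'\le r$. The denoised sample is
$$g(i)=g_{\hat r(i)}(i). \tag{III.2}$$

### A. Preliminaries

For dyadic $K\le R\le m$, let $\Pi_R$ be the least squares projection onto functions on $G$ that are polynomials of degree $<K$ on each cube of $\mathcal D_R$. Equivalence of norms on polynomials gives
$$\max_Q|\Pi_Rw|\lesssim R^{-d}\sum_Q|w|,\qquad Q\in\mathcal D_R. \tag{III.3}$$
Let $r_0$ be the least power of two with $r_0\ge K$. The quasi-interpolant $\mathcal Qw$ is the function on $[0,m]^d$ which is a polynomial of degree $<K$ on each cube of $\mathcal D_{r_0}$ and has samples $\Pi_{r_0}w$. It reproduces polynomials of degree $<K$, and $\|\mathcal Qw\|_t\lesssim\|w\|_t$ for $1\le t\le\infty$.

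The following estimates are standard in nature and are proved in Appendix A.

**Lemma 1.** Let $f\in\mathcal B^s_p(M)$. Then $\theta=\sum_{1\le r\le m}\theta^{(r)}$, where the $\theta^{(r)}$ are defined on $\mathbb Z^d$ and
$$\sum_{Q\in\mathcal D_r}\max_Q|\nabla^\alpha\theta^{(r)}|^p\lesssim Er^{(s-|\alpha|)p-d},\qquad|\alpha|\le K. \tag{III.4}$$
If $p\le t\le\infty$ and $s_t:=s-d/p+d/t>0$, then for $v\in\mathbb Z^d$,
$$\|\Delta_v^K\theta\|_t\lesssim E^{1/p}|v|^{s_t},\qquad\|\theta-\Pi_R\theta\|_t\lesssim E^{1/p}R^{s_t},\qquad\|F-\mathcal Q\theta\|_t\lesssim E^{1/p}. \tag{III.5}$$

### B. Analysis

Write $g=(\theta+\epsilon)\bmod1$ with $|\epsilon|\le1/2$. For unwrapping we need the number of large errors, in addition to the norm of $\epsilon$.

**Theorem 1.** Assume (A) and $f\in\mathcal B^s_p(M)$. With probability at least $1-1/n$,
$$\#\{|\epsilon|>t\}\lessapprox Et^{-\nu}\quad\text{for all }t>0,\qquad\|\epsilon\|_q\lessapprox n^{1/q}\delta_n. \tag{III.6}$$

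*Proof.* Let $\varrho=\exp(-2\pi^2\sigma^2\sum_jc_j^2)$ and $\omega_r(i)=r^{-d}\sum_{v\in V_r(i)}|\Delta_v^K\theta_i|$. The points $i+jv$, $1\le j\le K$, are distinct, so (III.1) gives
$$|\varrho^{-1}\mathbb Ez_r(i)-e^{\iota2\pi\theta_i}|\le2\pi\omega_r(i).$$
At most $Kr^d$ noise variables enter $z_r(i)$, and each enters at most $K$ terms. By McDiarmid's inequality and a union bound, with probability at least $1-1/n$ we have $|z_r(i)-\mathbb Ez_r(i)|\le\varrho\lambda_r$ for all $i,r$. Since $d_w(\arg z/2\pi,t)\le\frac12|z-e^{\iota2\pi t}|$ for all $z\in\mathbb C$, on this event
$$d_w(g_r(i),\theta_i)\le\pi\omega_r(i)+\lambda_r.$$

If $\pi\omega_{r'}(i)\le\lambda_{r'}$ for all $r'\le r$, then $\hat r(i)\ge r$, and so $|\epsilon_i|\le6\lambda_r$. By (III.5), $\|\omega_r\|_p^p\lesssim Er^{sp}$. Markov's inequality now gives
$$\#\{|\epsilon|>6\lambda_r\}\lesssim\sum_{r'\le r}Er'^{\,sp}\lambda_{r'}^{-p}\lessapprox E\lambda_r^{-\nu}.$$
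This proves the first claim for $t\ge C(\log n/n)^{1/2}$. For smaller $t$ it is trivial, because $En^{\nu/2}\ge n$.

Integrating from $t=n^{-1/2}$ gives $\|\epsilon\|_\nu^\nu\lessapprox E$. If $q\le\nu$, Hölder's inequality yields $\|\epsilon\|_q\lessapprox n^{1/q}(E/n)^{1/\nu}$. If $q>\nu$ and $E\ge1$, then $\|\epsilon\|_q\lessapprox E^{1/\nu}\le\Phi(E)$.

Finally let $q>\nu$ and $E<1$. Then $sp>d$, and $\|\omega_r\|_\infty\lesssim E^{1/p}r^{s-d/p}$ by (III.5). Take $r\asymp E^{-2/(d(\nu-2))}$, which is $o(m)$. For $r'\le r$ we get $\pi\|\omega_{r'}\|_\infty\le Cr'^{-d/2}\le\lambda_{r'}$. Hence $\|\epsilon\|_\infty\lessapprox E^{1/(\nu-2)}$. Interpolating between $\ell^\nu$ and $\ell^\infty$ gives $\|\epsilon\|_q\lessapprox\Phi(E)$. ∎

## IV. Unwrapping via iterated $L^1$ minimization

This section is deterministic. We are given $g=u\bmod1$ for some $u:G\to\mathbb R$, and an order $1\le k\le m/2$. We estimate the differences $\nabla^\alpha u$ in decreasing order of $|\alpha|$.

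For $|\alpha|=k$, set $w_\alpha=\nabla^\alpha g-\lfloor\nabla^\alpha g\rceil$. For $|\alpha|=k-1,\dots,0$, choose
$$w_\alpha\in\operatorname{argmin}\Big\{\sum_{j=1}^d\|\nabla_jw-w_{\alpha+\mathbf e_j}\|_1:\ w\in\nabla^\alpha g+\mathbb Z^{G_\alpha}\Big\}, \tag{IV.1}$$
and shift it by an integer so that $0$ is a median of $\lfloor w_\alpha\rceil$. The output is $w_0$.

In the integer variable $w-\nabla^\alpha g$, problem (IV.1) has integer data and a totally unimodular constraint matrix. It is therefore solved by a linear program. For $k=1$ it is the $L^1$ unwrapping of [7] with unit weights.

### A. Preliminaries

We measure sets of errors by their Hausdorff content, because a bound on the content survives the iteration. For finite $A\subset\mathbb Z^d$, let $\mathcal H(A)$ be the minimum of $\sum_lr_l^{d-1}$ over coverings of $A$ by lattice cubes, the $l$th of which has $r_l^d$ points. It is monotone and subadditive, and
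$$|A|\le\mathcal H(A)^{d/(d-1)}. \tag{IV.2}$$
Below, $\Lambda$ is a box with sides in $[m/2,m]$, and $\partial A$ is the set of edges joining $A$ to $\Lambda\setminus A$. We need a lattice form of Gustin's boxing inequality [16], proved in Appendix B.

**Lemma 2.** If $A\subset\Lambda$ and $|A|\le|\Lambda|/2$, then $\mathcal H(A)\le C_d|\partial A|$.

For a finitely supported function $\zeta$ and dyadic $R\ge1$, define
$$\zeta^*(R)=\min\{t\ge0:\mathcal H(\{|\zeta|>t\})<R^{d-1}\},$$
$$\zeta^\#(R)=\min_{\mathcal H(B)<R^{d-1}}\ \max_{|A|\le R^d}\ R^{-d}\sum_{A\setminus B}|\zeta|.$$
We have $\zeta^\#\le\zeta^*$, and both equal $\|\zeta\|_\infty$ at $R=1$. Both vanish when $\mathcal H(\operatorname{supp}\zeta)<R^{d-1}$. By (IV.2), the set $\{\zeta^*(2R)<|\zeta|\le\zeta^*(R)\}$ has fewer than $(2R)^d$ points. Hence
$$\|\zeta\|_t\lesssim\sum_RR^{d/t}\zeta^*(R). \tag{IV.3}$$

### B. Analysis

The main tool is the following bound for one step. Its form recalls the rearrangement estimates behind Sobolev embeddings [17]. Here a set of small content can be discarded entirely, however large the input errors on it.

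**Lemma 3.** Let $\zeta_1,\dots,\zeta_d$ be integer valued and $\zeta=\max_j|\zeta_j|$. Suppose $h$ minimizes $\sum_j\|\nabla_jh-\zeta_j\|_1$ over $\mathbb Z^\Lambda$ and has median $0$. There is a power of two $\kappa=\kappa(d)$ such that
$$h^*(R)\lesssim\sum_{R'\ge R/\kappa}R'\zeta^\#(R')\qquad\text{for all dyadic }R\ge1. \tag{IV.4}$$

*Proof.* Fix $R$, and let $B$ attain the minimum in $\zeta^\#(R)$. Replace $B$ by the union of its optimal covering, intersected with $\Lambda$. Then $\mathcal H(B)<R^{d-1}$ and $|\partial B|\le2dR^{d-1}$.

For an integer $t\ge0$, put $A_t=\{h>t\}$. Among the edges $\{x,x+\mathbf e_j\}$ of $\partial A_t$ with no endpoint in $B$, let $N_t$ count those with $|\zeta_j(x)|\ge|\nabla_jh(x)|$, and let $U_t$ count the others. The remaining edges of $\partial(A_t\setminus B)$ lie in $\partial B$.

Replace $h$ by $h-\mathbf 1_{A_t\setminus B}$. The objective falls by 1 on each edge counted by $U_t$. It rises by at most 1 on each other edge of $\partial(A_t\setminus B)$, and is unchanged elsewhere. Minimality gives $U_t\le N_t+|\partial B|$, so
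$$|\partial(A_t\setminus B)|\le2N_t+2|\partial B|.$$
Since $|A_t|\le|\Lambda|/2$, Lemma 2 provides $C_1=C_1(d)$ such that
$$N_t<R^{d-1}\ \Longrightarrow\ \mathcal H(A_t)\le C_1R^{d-1}. \tag{IV.5}$$

Choose $\kappa$ with $\kappa^{d-1}>2C_1$, and put $t_0=h^*(2\kappa R)$. By (IV.2), the edges meeting $A_{t_0}$ have at most $(d+1)(2\kappa R)^d$ base points $x$. An edge belongs to $\partial A_t$ for at most $|\nabla_jh(x)|$ values of $t$. It is therefore counted by at most $|\zeta_j(x)|$ of the $N_t$. This gives
$$\sum_{t\ge t_0}N_t\le C_2R^d\zeta^\#(R),\qquad C_2=d(d+1)(2\kappa)^d.$$
Consequently, some integer $t\in[t_0,t_0+C_2R\zeta^\#(R)]$ has $N_t<R^{d-1}$. Applying (IV.5), and repeating the argument for $-h$, we obtain
$$h^*(\kappa R)\le h^*(2\kappa R)+C_2R\zeta^\#(R).$$
When $R=1$, we have $B=\emptyset$ and $N_t=0$, so $A_t=\emptyset$. In that case the left side can be replaced by $\|h\|_\infty$. Since $h^*(R)=0$ for $R>m$, summing over scales proves (IV.4). ∎

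The violations of the $k$th order Itoh condition are recorded by
$$\xi(x)=\max_{|\alpha|=k}\big|\lfloor\nabla^\alpha u(x)\rceil\big|,$$
where functions are extended by zero outside their domains.

**Theorem 2.** There is $c_0=c_0(d,k)>0$ with the following property. If $k\ge2$, suppose that

1. $\mathcal H(\operatorname{supp}\xi)\le c_0m^{d-1}$;
2. $|\nabla^\alpha u|<1/2$ on at least three quarters of $G_\alpha$, for $1\le|\alpha|<k$.

For $k=1$ no assumption is needed. Then there is $j_0\in\mathbb Z$ such that, for every $1\le t\le\infty$,
$$\|w_0-u-j_0\|_t\le C_{d,k,t}\sum_RR^{k+d/t}\xi^\#(R). \tag{IV.6}$$

*Proof.* The errors $h_\alpha=w_\alpha-\nabla^\alpha u$ are integer valued, and $|h_\alpha|\le\xi$ for $|\alpha|=k$. For $|\alpha|<k$, let $j_\alpha$ be an integer median of $h_\alpha$. Lemma 3 applies to $h_\alpha-j_\alpha$, with $\zeta_j=h_{\alpha+\mathbf e_j}$. In particular,
$$\mathcal H(\operatorname{supp}(h_\alpha-j_\alpha))\lesssim\sum_j\mathcal H(\operatorname{supp}h_{\alpha+\mathbf e_j}).$$

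We claim that $j_\alpha=0$ for $1\le|\alpha|<k$, and argue by descending induction. The last display, condition 1 and (IV.2) show that $h_\alpha=j_\alpha$ on more than three quarters of $G_\alpha$, if $c_0$ is small. By condition 2, $\lfloor w_\alpha\rceil=j_\alpha$ on more than half of $G_\alpha$. The normalization of $w_\alpha$ forces $j_\alpha=0$.

For $b>0$, (IV.4) implies
$$\sum_RR^bh^*(R)\lesssim\sum_RR^{b+1}\zeta^\#(R). \tag{IV.7}$$
Also $\zeta^\#(2R)\le\zeta^*(2R)\le\max_j\zeta_j^*(R)$, because $d\le2^{d-1}$, while $\zeta^\#(1)=\max_j\zeta_j^*(1)$. For $t<\infty$, start from (IV.3) and apply (IV.7) $k$ times. Use the preceding bounds between steps, and $\zeta^\#\le\xi^\#$ at the last step. For $t=\infty$, begin instead with (IV.4) at $R=1$. ∎

## V. Error rate for recovering $f$

We apply Theorem 2 to $u=\theta+\epsilon$, with $k$ as in Section II. Put $h=w_0-u-j_0$ and $\tau=p\max\{s-k,0\}\in[0,1)$. The next lemma is proved in Appendix C.

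**Lemma 4.** Under the assumptions and on the event of Theorem 1, the conditions of Theorem 2 hold. Moreover, $h=0$ unless $1\lessapprox E$. For every $1\le t\le\infty$ with $\max\{s,k\}+d/t\ge d/p$,
$$\|h\|_t\lessapprox E^{\frac{k-1+d/t}{d-1}}+E^{\frac{k+d/t}{d-\tau}}. \tag{V.1}$$

This bound is already sufficient, except when
$$E\ge1,\qquad s<k,\qquad k+d/q<d. \tag{V.2}$$
In that case it allows errors that are too tall for the class, and we clip them. Write $[x]_T=\max\{-T,\min\{x,T\}\}$.

> **Algorithm 1.** Input: $(y_i)_{i\in G}$ and $s,p,q,M,\sigma$.
>
> 1. **Denoising step.** Compute $g$ by (III.2).
> 2. **Unwrapping step.** Compute $w_0$ by (IV.1), with $k=\lfloor s-1/p\rfloor+1$.
> 3. **Clipping step.** If (V.2) fails, put $\hat\theta=w_0$. Otherwise let $R$ be the least power of two with $R\ge\max\{K,E^{1/(d-k+a)}\}$. Put $T=R^a$ and $\hat\theta=\Pi_Rw_0+[w_0-\Pi_Rw_0]_T$.
> 4. **Recovering $f$.** Output $\hat f=(\mathcal Q\hat\theta)(m\,\cdot)$.

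The number of arithmetic operations is polynomial in $n$.

**Theorem 3 (Main result for recovering $f$).** Assume (A). For every $f\in\mathcal B^s_p(M)$, with probability at least $1-1/n$, Algorithm 1 satisfies
$$\operatorname{dist}_q(\hat f,f)\le C(\log n)^C\delta_n .$$

*Proof.* Steps 3 and 4 commute with constant shifts, so we may take $j_0=0$. We have
$$\|\mathcal Q\hat\theta-F\|_q\lesssim\|\hat\theta-\theta\|_q+\|F-\mathcal Q\theta\|_q .$$
By (III.5), the last term is $O(E^{1/p})$ if $q\ge p$, and $O(n^{1/q}(E/n)^{1/p})$ if $q<p$. Both are $O(n^{1/q}\delta_n)$, by (II.4) and $\nu>p$. In view of Theorem 1, it remains to show
$$\|\hat\theta-\theta\|_q\lessapprox\|\epsilon\|_q+\Phi(E).$$

Suppose first that (V.2) fails, so that $\hat\theta-\theta=\epsilon+h$. Apply Lemma 4 with $t=q$.

- If $E<1$, then either $h=0$ or $\|h\|_q\lessapprox1\lessapprox\Phi(E)$.
- If $E\ge1$ and $s\ge k$, the exponents in (V.1) are those in (II.2).
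- If $E\ge1$, $s<k$ and $k+d/q\ge d$, the first exponent in (V.1) is the larger one, and it is at most $\gamma$.

Now suppose (V.2) holds. Take $t=d/(d-k)<q$. The choice of $R,T$ and (V.1) give
$$\|h\|_t\lessapprox E\asymp TR^{d/t},\qquad E^{1/p}R^{s-d/p}\asymp T.$$
Write $\Pi=\Pi_R$ and $\vartheta=\theta-\Pi\theta$. Clipping is 1-Lipschitz with range $[-T,T]$, so pointwise
$$|\hat\theta-\theta|\le|\epsilon|+2|\Pi\epsilon|+2|\Pi h|+\min\{2T,|h|\}+(|\vartheta|-T)_+ .$$
By (III.3), $\|\Pi\epsilon\|_q\lesssim\|\epsilon\|_q$ and $\|\Pi h\|_q\lesssim R^{d/q-d/t}\|h\|_t\lessapprox TR^{d/q}$. The fourth term has norm at most $(2T)^{1-t/q}\|h\|_t^{t/q}\lessapprox TR^{d/q}$.

For the last term we use (III.5). If $q\ge p$, then $\|\vartheta\|_q\lesssim TR^{d/q}$. If $q<p$, its norm is at most $T^{1-p/q}\|\vartheta\|_p^{p/q}\lesssim TR^{d/q}$. Finally,
$$TR^{d/q}\asymp E^{(a+d/q)/(d-(s-a)p)}\le E^\gamma .\qquad∎$$

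## VI. Optimality of the rate

For compactly supported $Z$ on $\mathbb R^d$, define
$$\operatorname{cost}(Z)=\sup_{v\ne0}\frac{\|\Delta_v^KZ\|_p^p}{\min\{|v|^s,|v|^K\}^p}.$$
If $Z$ is supported in $[0,m]^d$ and $\operatorname{cost}(Z)\le E$, then $Z(m\,\cdot)\in\mathcal B^s_p(M)$. The bound on its $L^p$ norm follows by taking $v=m\mathbf e_1$.

Fix a smooth $\phi\ge0$, supported in $(0,1)^d$, with integral 1. Bounding a bump and its derivatives of order $K$ in $L^p$ gives
$$\operatorname{cost}(H\phi(\cdot/R))\lesssim H^pR^{d-sp},\qquad R\ge1. \tag{VI.1}$$
For bumps of the same width with disjoint supports, these bounds add.

The new part of the lower bound comes from the following construction, given in Appendix D.

**Proposition 1.** Let $s>1/p$. If $E$ exceeds a constant $E_0$, there is a function $Z$, supported in a cube of side $O(E^{1/(d-1)})$, such that all its samples are integers, $\operatorname{cost}(Z)\le E$ and $\|Z\|_q\gtrsim E^\gamma$.

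**Theorem 4.** Assume (A). There is $c>0$ such that every estimator satisfies
$$\sup_{f\in\mathcal B^s_p(M)}\mathbb P\big(\operatorname{dist}_q(\hat f,f)\ge c\,\delta_n\big)\ge c .$$

*Proof.* It suffices to treat the two terms of (II.3) separately.

*Second term, $E\ge E_0$.* By (II.4), an integer translate of the function $Z$ of Proposition 1 is supported in less than half of $[0,m]^d$. Hence $\min_j\|Z-j\|_q\ge\|Z\|_q/2$ on that cube. The functions $Z$ and $0$ produce identical observations. For one of them, the error in pixel units is at least $\|Z\|_q/4$ with probability at least $1/2$. This part holds even without noise.

The other cases are classical. Folding cannot increase the Kullback–Leibler divergence, and integer shifts do not help for functions that differ by at most $1/2$. Consider bumps of width $R\ge1$ and height $cR^{-d/2}$. Each contributes $O(c^2)$ to the divergence and $O(c^pR^{-d(\nu-2)/2})$ to the cost.

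*Second term, $E<E_0$.* Use one bump, with $R=E^{-2/(d(\nu-2))}$ if $E<1$, and $R=1$ otherwise. Its norm is of order $\Phi(E)$. For small $c$, the two point bound [18, Theorem 2.2] applies.

*First term.* Take $R=(n/E)^{2/(d\nu)}=o(m)$, and sums of subsets of $\lfloor m/R\rfloor^d$ disjoint bumps. For small $c$, they have cost at most $E$. The Varshamov–Gilbert lemma and Fano's method [18, Lemma 2.9, Theorem 2.5] give an error of order $R^{-d/2}=(E/n)^{1/\nu}$ for $f$. ∎

**Remark 1 (Sobolev balls).** Up to logarithmic factors, Theorems 3 and 4 hold for balls of any normed space between $B^s_{p,1}$ and $B^s_{p,\infty}$, including $W^{s,p}$. The upper bound follows by inclusion. For the lower bound, $\operatorname{cost}(Z)\le E$ implies that $Z(m\,\cdot)$ has $B^s_{p,1}$ norm $O(M\log n)$. So we divide the heights of the bumps by $C\log n$, and use Proposition 1 with $E/(C\log n)^p$. If this number is below $E_0$, the single bump suffices.

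**Remark 2 (Range of parameters).** Let $M\ge1$. Uniformly consistent recovery is impossible if $M\ge m^{s-1/p}$, which includes all $s\le1/p$, or if $M\ge2m$.

In the first case take $Z=D\chi*\mathbf 1_{[0,R]^d}$, with $R=\lfloor cm\rfloor$, $\chi$ as in Appendix D, and a fixed integer $D$ which makes the samples integers. We have $\|\Delta_v^KZ\|_p^p\lesssim R^{d-1}\min\{|v|^{Kp},|v|,R\}$. So its cost is $O(R^{d-\min\{1,sp\}})$, which is at most $E$ for small $c$, while $\operatorname{dist}_q(Z(m\,\cdot),0)\gtrsim1$. In the remaining case $s>1$, and $f(x)=2mx_1$ belongs to the class and has integer samples.

**Corollary 1.** Fix $M\ge1$ and $s>\max\{1/p,d/p-d/q\}$. If $sp\ge d$, folding does not change the minimax exponent. If $sp<d$, the minimax rate from folded pixel averages is $n^{-\beta}$ up to logarithms, where
$$\beta=\min\Big\{\frac s{2s+d},\ \frac1q-\Big(1-\frac{sp}d\Big)\gamma\Big\}.$$
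It is polynomially slower than without folding exactly when $\beta<s/(2s+d)$.

*Proof.* Since $\gamma>1/p$, we only need to check that the unfolded rate is (II.3) with $1/p$ in place of $\gamma$. For the upper bound, apply the rule of Section III to the averages of $\sum_jc_jy_{i+jv}$, using the usual distance and adding $y_i$ itself as a window $r=1/2$. The proof of Theorem 1 applies with Gaussian tail bounds, and (III.5) finishes the argument. For the lower bound, replace Proposition 1 by a smooth function of mean zero and height $cE^{1/p}$ inside one pixel. ∎

For $L^2$ loss and fixed Sobolev balls, this gives the following thresholds.

| Class | Exponent $\beta$ | Folding preserves the exponent iff |
|---|---|---|
| $W^{1,p}$, $d=2$, $1<p<2$ | $\min\{\frac14,\frac{p-1}2\}$ | $p\ge3/2$ |
| $H^s$, $d=2$, $\frac12<s<1$ | $\min\{\frac s{2s+2},s-\frac12\}$ | $s\ge1/\sqrt2$ |
| $H^s$, integer $s<d/2$ | $\min\{\frac s{2s+d},\frac{2s^2}{d^2}\}$ | $d\le(1+\sqrt5)s$ |

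The effect also occurs for point samples of continuous functions with large amplitude. For $W^{1,4}$ in the plane, with $q=2$ and $\mu<3/4$, we get $\delta_n\asymp M^{1/2}n^{-1/4}+M^4n^{-3/2}$.

Without folding, adaptation over Besov balls costs at most logarithmic factors [13], [14]. This too can fail for modulo samples.

**Proposition 2.** Let $d=q=3$ and use pixel averages. Up to logarithms, the minimax rates over $\mathcal B^{1/2}_4(1)$ and $\mathcal B^2_{6/5}(1)$ are $n^{-1/8}$ and $n^{-2/15}$. Yet every estimator has error at least $cn^{-1/9}$, with probability at least $1/2$, for some $f$ in their union.

*Proof.* The two classes have $(E,\gamma)=(m,4/7)$ and $(m^{3/5},1)$, which gives the rates. Put $R=cm^{1/3}$ and $F_2=R\phi(\cdot/R)$, with samples $\theta_i$. Put $F_1=\sum_i(\theta_i\bmod1)\phi(\cdot-i)$.

By (VI.1), $F_1$ has cost $O(R^3)$ for the first class, and $F_2$ has cost $O(R^{9/5})$ for the second. Both are admissible for small $c$, and they produce identical observations. Their distance, after rescaling to $[0,1]^3$, is of order $R^2/m\asymp n^{-1/9}$. ∎

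## Appendix A. Proof of Lemma 1

Extend $f$ to $\mathbb R^d$ with $B^s_{p,\infty}$ norm $O(M)$ [19]. The Littlewood–Paley decomposition gives $F=\sum_{r\le m}F_r$, now including dyadic $r<1$. Here $F_r$ has frequencies $O(1/r)$ and $\|F_r\|_p\lesssim E^{1/p}r^s$. The Bernstein and Plancherel–Pólya inequalities [20, Ch. 1] yield
$$\sum_{Q\in\mathcal D_r}\sup_Q|\partial^\alpha F_r|^p\lesssim Er^{(s-|\alpha|)p-d}. \tag{A.1}$$

For $r\ge2$, let $\theta^{(r)}$ be the samples of $F_r$. Then (III.4) follows from (A.1) by the mean value theorem. Let $\theta^{(1)}$ be the samples of $\sum_{r\le1}F_r$. The term of index $r$ has $\ell^p$ norm $O(E^{1/p}r^s)$ for averages, and $O(E^{1/p}r^{s-d/p})$ for point values. Both bounds are summable, since point values are used only when $sp>d$. This proves (III.4).

It follows that $\|\nabla^\alpha\theta^{(r)}\|_t\lesssim E^{1/p}r^{s_t-|\alpha|}$. Writing $\Delta_v$ as a sum of unit differences, we get
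$$\|\Delta_v^K\theta^{(r)}\|_t\lesssim E^{1/p}r^{s_t}\min\{1,|v|/r\}^K.$$
The same bound holds for $\|\theta^{(r)}-\Pi_R\theta^{(r)}\|_t$ with $R$ in place of $|v|$, by (III.3) and Newton's formula on each cube. Since $0<s_t<K$, summing over $r$ gives the first two bounds in (III.5).

For the third, Taylor's formula and (A.1) give $\|F_r-\mathcal Q\theta^{(r)}\|_t\lesssim E^{1/p}r^{s_t-K}$ when $r\ge2$. Also $\|F_r\|_t\lesssim E^{1/p}r^{s_t}$ for $r\le1$, and $\|\mathcal Q\theta^{(1)}\|_t\lesssim E^{1/p}$. These bounds sum to $O(E^{1/p})$. ∎

## Appendix B. Proof of Lemma 2

For $x\in A$, let $Q_j$ be the cube of side $3^j$ centered at $x$. Take the first $j$ for which $A$ occupies at most half of $Q_j\cap\Lambda$. Then $j\ge1$ and $3^j\le6m$. By the choice of $j$, $|A\cap Q_j|\gtrsim3^{jd}$.

The $\ell^1$ Poincaré inequality on the box $Q_j\cap\Lambda$ has constant $O(3^j)$. Applied to $\mathbf 1_A$, it shows that this box contains at least $c3^{j(d-1)}$ edges of $\partial A$. By Vitali's lemma, some disjoint subfamily of these cubes has triples which cover $A$. Summing over this subfamily proves the claim. ∎

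## Appendix C. Proof of Lemma 4

**Splitting the violations by scale.** Let $J=1+\log_2m$ and $Y_r=\max_{|\alpha|=k}|\nabla^\alpha\theta^{(r)}|$. Let $X$ be the set of $x\in G$ such that $|\epsilon|>2^{-k-3}$ somewhere in $x+\{0,\dots,k\}^d$. By (III.6), $|X|\lessapprox E$. Put
$$\xi_r=8JY_r\mathbf 1_{\{8JY_r>1\}}+\mathbf 1_{\{r=1\}}\mathbf 1_X .$$
Where all $\xi_r$ vanish, $|\nabla^\alpha u|\le1/4$ for $|\alpha|=k$, so $\xi=0$. Elsewhere $\sum_r\xi_r\ge1$ and $\xi\le\sum_r\xi_r+2^k$. Thus $\xi\lesssim\sum_r\xi_r$.

By (III.4), for some $N=CE(\log n)^C$,
$$\sum_{Q\in\mathcal D_r}\max_Q\xi_r^p\le Nr^{\tau-d}.$$
The nonzero values of $\xi_r$ are at least 1. Hence
$$\mathcal H(\operatorname{supp}\xi_r)\le Nr^{\tau-1},\qquad\|\xi_r\|_1\le\|\xi_r\|_p^p\le Nr^\tau,\qquad\|\xi_r\|_\infty^p\le Nr^{\tau-d}. \tag{C.1}$$

**Conditions of Theorem 2.** Since $\tau<1$, we have $\mathcal H(\operatorname{supp}\xi)\lesssim N$, which is $o(m^{d-1})$ by (II.4). For $1\le|\alpha|\le k-1<s$, (III.4) gives
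$$\|\nabla^\alpha\theta\|_p^p\lesssim Em^{(s-|\alpha|)p}=nM^pm^{-|\alpha|p}=o(n).$$
Also $|\nabla^\alpha\epsilon|\le1/8$ outside $X$, and $|X|=o(n)$. Both conditions therefore hold. If $N<1$, then $\xi=0$ and $h=0$.

**Bounding $\xi^\#$.** Suppose $N\ge1$, and put $R_1=N^{1/(d-\tau)}\le R_0=N^{1/(d-1)}$. We know that $\xi^\#(R)=0$ for $R>CR_0$.

First let $R\le R_1$. For $|A|\le R^d$,
$$R^{-d}\sum_A\xi_r\le(NR^{\tau-d})^{1/p}.$$
This follows from the $\ell^p$ bound in (C.1) when $r\le R$, and from the $\ell^\infty$ bound when $r>R$. By hypothesis, $k+d/t+(\tau-d)/p\ge0$. Therefore
$$R^{k+d/t}\xi^\#(R)\lessapprox R_1^{k+d/t}.$$

Next let $R_1\le R\le CR_0$, and define $\rho$ by $\rho^{1-\tau}=N/R^{d-1}$. For a large constant $C'$, (C.1) shows that $B=\bigcup_{r>C'\rho}\operatorname{supp}\xi_r$ has content less than $R^{d-1}$. Discarding $B$, we obtain
$$\xi^\#(R)\lesssim R^{-d}\sum_{r\le C'\rho}\|\xi_r\|_1\lessapprox R^{-d}N\rho^\tau=\rho/R .$$
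The quantity $R^{k-1+d/t}\rho$ is a multiple of a power of $R$. It equals $R_1^{k+d/t}$ at $R=R_1$ and $R_0^{k-1+d/t}$ at $R=R_0$. Throughout this range it is thus at most a constant times the sum of these two values.

There are $O(\log n)$ scales, so (IV.6) gives (V.1). ∎

## Appendix D. Proof of Proposition 1

### Preliminary results

For $l\ge0$, let $\mathsf B_l$ be the box spline with directions $v_j=(1,j,\dots,j^{d-1})$, $1\le j\le d+l$. It is the density of $\sum_jU_jv_j$, with $U_j$ independent and uniform on $[0,1]$. Any $d$ of the directions are linearly independent. We use the following facts [21, Chs. I and III].

**Fact 1.** The function $\mathsf B_l$ is nonnegative and compactly supported, and its integer translates sum to 1. Its weak derivatives of order at most $l$ are bounded. It is a polynomial of degree at most $l$ on each cell cut out by the hyperplanes $\omega\cdot x\in\mathbb Z$, where $\omega$ ranges over a finite set of integer vectors. We include $\mathbf e_1,\dots,\mathbf e_d$ in this set.

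**Fact 2.** For smooth compactly supported $\Psi$, there are real coefficients $\beta_i$, vanishing at distance more than $C$ from its support, such that
$$\Big\|\Psi-\sum_{i\in\mathbb Z^d}\beta_i\mathsf B_l(\cdot-i)\Big\|_\infty\lesssim\max_{|\alpha|=l+1}\|\partial^\alpha\Psi\|_\infty .$$

At rational points, $\mathsf B_l$ is a rational multiple of the volume of a rational polytope in $\mathbb R^l$. So its finitely many polynomial pieces have rational coefficients, with a common denominator $D_0$. Let $\chi$ be the $(K+1)$-fold convolution power of $\mathbf 1_{[0,1]^d}$.

**Integer samples.** There is an integer $D\ge1$ such that, for every integer $\ell\ge1$, the function $D\chi*(\ell^l\mathsf B_l(\cdot/\ell))$ has integer samples.

Indeed, before multiplication by $D$, its sample at $i$ is
$$\int\tilde\chi(x)\,\ell^l\mathsf B_l((i+x)/\ell)\,dx,$$
where $\tilde\chi$ is a fixed tensor product B-spline with integer knots. This holds for both kinds of samples. The hyperplanes of Fact 1 cut $\operatorname{supp}\tilde\chi$ into finitely many rational polytopes, which do not depend on $i$ or $\ell$. On each of them, $\ell^l\mathsf B_l((i+x)/\ell)$ is a polynomial in $x$ of degree at most $l$, with coefficients in $D_0^{-1}\mathbb Z$. The integrals of the monomials against $\tilde\chi$ over these polytopes are finitely many rational numbers. Clearing their denominators gives $D$.

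**Cost of a spline.** Let $l<K$. Suppose $W$ is compactly supported, and its derivatives of order $l$ are $O(1)$ and have total variation $O(V)$. For $|\alpha|=l$ we have $\|\Delta_v\partial^\alpha W\|_p^p\lesssim\|\Delta_v\partial^\alpha W\|_1\lesssim V|v|$. It follows that
$$\|\Delta_v^K(\chi*W)\|_p^p\lesssim V\min\{|v|^{lp+1},|v|^{Kp}\}. \tag{D.1}$$
For the first bound, write $l$ of the differences as integrals of derivatives. For the second, split a derivative of order $K$ by placing $l$ derivatives on $W$ and the rest on $\chi$. The resulting kernel is bounded and compactly supported with mean zero, so this derivative has $L^p$ norm $O(V^{1/p})$.

### Main part of the proof

Let $A\ge1$ and $\Psi=A^k\phi(\cdot/A)$, whose derivatives of order $k$ are $O(1)$. Apply Fact 2 with $l=k-1$, and round the coefficients to integers. This gives a spline $S$, supported in a cube of side $O(A)$, with $\|S-\Psi\|_\infty\lesssim1$.

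On each cell, $S$ differs from a Taylor polynomial of $\Psi$ of degree $k-1$ by a bounded polynomial. There are finitely many cell shapes, so all derivatives of $S-\Psi$ of order at most $k$ are $O(1)$ inside each cell. Hence its derivatives of order $k-1$ are $O(1)$ and have total variation $O(A^d)$.

For an integer $\ell\ge1$, put $R=A\ell$ and $W=\ell^{k-1}(S-\Psi)(\cdot/\ell)$. The function
$$Z=D\chi*\big(\ell^{k-1}S(\cdot/\ell)\big)=D\chi*W+D\chi*\big(AR^{k-1}\phi(\cdot/R)\big)$$
has integer samples and is supported in a cube of side $O(R)$. Apply (D.1) to $W$, with $V=AR^{d-1}$, and recall that $(k-1)p+1\le sp$. Together with (VI.1), this gives
$$\operatorname{cost}(Z)\lesssim AR^{d-1}+(AR^{k-1})^pR^{d-sp}.$$
If $A$ is at least a large constant $A_0$, then $\int Z\gtrsim AR^{k-1+d}$. By Hölder's inequality, $\|Z\|_q\gtrsim AR^{k-1+d/q}$.

For $b\in[k-1,k]$ and $\rho\ge1$, choose $A=A_0\rho^{b-k+1}$ and $\ell=\lceil\rho^{k-b}\rceil$. Then $R\asymp\rho$, and
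$$\operatorname{cost}(Z)\lesssim\rho^{d-k+b}+\rho^{d-(s-b)p},\qquad\|Z\|_q\gtrsim\rho^{b+d/q}.$$
With $b=k-1$ the cost is $O(\rho^{d-1})$, and $\rho=cE^{1/(d-1)}$ gives the first exponent in (II.2). If $s<k$, take $b=a$. The two powers in the cost then coincide, and $\rho=cE^{1/(d-(s-a)p)}$ gives the second exponent.

It remains to obtain the second exponent when $s\ge k$. Then $K=k+1$ and $\tau=(s-k)p<1$. For an integer $R\ge1$, put $Z=D\chi*(R^k\mathsf B_k(\cdot/R))$. It has integer samples, and $\|Z\|_q\gtrsim R^{k+d/q}$. Apply (D.1) with $l=k$ and $V=R^{d-1}$. The bounded derivatives of order $k$ also give $\|\Delta_v^KZ\|_p^p\lesssim R^d|v|^{kp}$. Since $\min\{|v|,R\}\le|v|^\tau R^{1-\tau}$, we get $\operatorname{cost}(Z)\lesssim R^{d-\tau}$. Take $R=\lfloor cE^{1/(d-\tau)}\rfloor$.

In every case the cost is at most $E$ for small $c$, and the support has side $O(E^{1/(d-1)})$. Choosing the construction with the larger exponent completes the proof. ∎
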